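\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title[The relaxed SMP for mean-field singular controls]{A Direct Proof of the
Relaxed Maximum Principle for Mean-field Singular Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of L.~Zhang's maximum principle for relaxed-singular
controls of a stochastic differential equation whose coefficients depend on the
state and on its mean. The filtration is Brownian, the action set is compact,
the diffusion is uncontrolled, and the coefficients are continuously
differentiable in the state and the mean, with bounded derivatives. The proof
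applies an exact formula for the increment of the cost to a spike located by
bisection. It needs no variational equation, no chattering lemma and no
Ekeland principle, and it treats strict and relaxed controls at once.
\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space
$(\Omega,\mathcal F,P)$, and let $T>0$. We study the controlled equation
\begin{equation}\label{state}
\left\{
\begin{array}{l}
\dd X_t=b(t,X_t,\E X_t,u_t)\,\dd t+\sigma(t,X_t,\E X_t)\,\dd W_t+G(t)\,\dd\eta(t),\\[2pt]
X_0=x_0\in\R^n,\qquad t\in[0,T].
\end{array}\right.
\end{equation}
Here $u$ takes values in a set of actions which need not be convex, and the
singular control $\eta$ is nondecreasing. Equations of this McKean--Vlasov type
describe one member of a large system of interacting particles \cite{Sz}. The
cost to be minimized is
\begin{equation}\label{cost}
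J(u,\eta)=\E\Big[\int_0^T f(t,X_t,\E X_t,u_t)\,\dd t+h(X_T,\E X_T)
+\int_0^T\varphi(t)\cdot\dd\eta(t)\Big].
\end{equation}

The stochastic maximum principle goes back to Kushner \cite{Ku} and Bismut
\cite{Bi}. Mean-field versions were proved by Andersson and Djehiche \cite{AD}
for convex action sets, and by Buckdahn, Djehiche and Li \cite{BDL} for general
ones. For singular controls the first version is due to Cadenillas and Haussmann
\cite{CH}, and Bahlali, Djehiche and Mezerdi \cite{BDM} allowed $u$ to be
relaxed, that is, measure-valued.

Zhang \cite{Z} extended the result of \cite{BDM} to
\eqref{state}--\eqref{cost}. That proof starts from the principle for strict
controls, quoted in part from \cite{BDL}. It then approximates the relaxed
optimum by the chattering lemma, applies Ekeland's principle, and passes to the
limit in the state and adjoint equations. For later work on controlled diffusion
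coefficients and on constraints, see \cite{BMM} and \cite{BWY}.

The shortest earlier route that we know is the convex perturbation method of
S.~Bahlali \cite{B1}, carried out for relaxed-singular controls without mean
field in \cite{B2}. It already avoids chattering and Ekeland's principle. Its
steps are to estimate the perturbed state, to introduce a variational equation
and prove that the difference quotients of the state converge to its solution,
to differentiate the cost, and to eliminate that solution again by duality.

We prove Zhang's theorem without differentiating the state. The setting is a
Brownian filtration and coefficients which are $C^1$ in the state and the mean,
with bounded derivatives; see (H1)--(H3) below. We pair the adjoint process
with the \emph{actual} difference of two trajectories. The increment of the cost
is then the desired Hamiltonian expression plus a Taylor remainder, and a
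Lipschitz bound on the state is enough to discard the remainder. Thus the
variational equation, its convergence lemma and the separate differentiation of
the cost all disappear. What is left is It\^o's formula, Gronwall's lemma and
dominated convergence. The spike is located by bisection, so neither Lebesgue
points nor convexity of the action set is needed, and one argument covers strict
and relaxed controls. A single test control then gives the pointwise conditions.

The ingredients have precedents. Increment formulas go back to Rozonoer
\cite{R} in deterministic control. Stochastic versions appear in Mou and Yong
\cite{MY}, and in sufficiency proofs under convexity, such as
\cite[Theorem 3.1]{ACF}. Ma, Meng and Tang \cite{MMT} derive a maximum
principle from an increment formula based on a smooth random field. The
computation closest to ours is that of Kerimkulov, \v Si\v ska and Szpruch
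\cite[Lemma 2.3]{KSS}. They assume $C^2$ coefficients and a diffusion affine in
the state, have no mean field or singular control, and use the formula to
analyze an algorithm. Their Lemma 3.2 also selects a time interval by averaging.
Reading a relaxed control as an ordinary control with values in a space of
measures is classical; see \cite[Remarks 3 and 4]{B2}. Our contribution is to
combine these ideas into a complete proof under first-order assumptions.

Section 2 fixes the assumptions. Section 3 proves the maximum principle for
actions in any separable metric space, and Section 4 reads off the relaxed
theorem.

\section{Notations and Formulation of the Problem}

Let $\mathbb F$ be the augmented filtration of $W$. A dot denotes the Euclidean
scalar product of vectors or matrices, and $*$ denotes transposition. We group
the state and mean variables as $z=(x,y)\in\R^{2n}$ and write
$\nabla=(\nabla_x,\nabla_y)$.

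The action space $A$ is a nonempty separable metric space. Let $\mathcal U_1$ be
the set of progressively measurable $A$-valued processes. Let $\mathcal U_2$ be
the set of adapted $\R^m$-valued processes $\eta$ with nondecreasing
left-continuous components, $\eta(0)=0$ and $\E|\eta(T)|^2<\infty$. In keeping
with left continuity, $\int_0^t\dots\dd\eta$ is taken over $[0,t)$.

The functions $b(t,z,a)$, $\sigma(t,z)$, $f(t,z,a)$, $h(z)$, $G(t)$,
$\varphi(t)$ take values in $\R^n$, $\R^{n\times d}$, $\R$, $\R$,
$\R^{n\times m}$, $\R^m$, respectively. We assume the following.

\begin{enumerate}
\item[\textbf{(H1)}] $b,\sigma,f,h$ are Borel and continuously differentiable
in $z$, with derivatives bounded uniformly in $(t,z,a)$. The functions $b$ and
$f$ are continuous in $a$.
\item[\textbf{(H2)}] $b(t,0,a)$, $\sigma(t,0)$ and $f(t,0,a)$ are bounded.
\item[\textbf{(H3)}] $G$ and $\varphi$ are continuous on $[0,T]$.
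\end{enumerate}

For a compact set $A\subset\R^k$ these follow from the hypotheses of \cite{Z}.
We do not need $b$ and $h$ to be bounded, as is assumed there.

By the usual Picard iteration, each $(u,\eta)\in\mathcal U_1\times\mathcal U_2$
determines a unique solution of \eqref{state} with
$\E\sup_t|X_t|^2<\infty$, and $J(u,\eta)$ is finite. The pair is
\emph{optimal} if it minimizes $J$ over $\mathcal U_1\times\mathcal U_2$. The
letter $C$ denotes a finite constant, independent of $t$ and of the index $j$
used below.

\section{Strict-Singular Controls}

\subsection{The adjoint equation and the maximum principle}

Fix $(u,\eta)\in\mathcal U_1\times\mathcal U_2$ with state $X$, and put
$Z_t=(X_t,\E X_t)$. The Hamiltonian is
\[
H(t,z,a,p,q)=p\cdot b(t,z,a)+q\cdot\sigma(t,z)+f(t,z,a),
\]
and the adjoint equation is
\begin{equation}\label{adj}
\left\{
\begin{array}{l}
\dd p_t=-\big\{\nabla_xH(t,Z_t,u_t,p_t,q_t)
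+\E\nabla_yH(t,Z_t,u_t,p_t,q_t)\big\}\dd t+q_t\,\dd W_t,\\[2pt]
p_T=\nabla_xh(Z_T)+\E\nabla_yh(Z_T).
\end{array}\right.
\end{equation}
Its solvability is standard \cite{BLP}. We recall the argument for completeness.

\begin{lemma}\label{L1}
Under (H1)--(H3), equation \eqref{adj} has a unique progressively measurable
solution, with $p$ continuous, such that
\begin{equation}\label{int}
\E\sup_{t\le T}|p_t|^2+\E\int_0^T|q_t|^2\,\dd t<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Given a square-integrable progressive pair $(p,q)$, let $F_t$ be the expression
in braces. Martingale representation gives a unique square-integrable pair with
$\dd\tilde p_t=-F_t\,\dd t+\tilde q_t\,\dd W_t$ and the prescribed terminal
value. It satisfies \eqref{int} by Doob's inequality. Write $\delta$ for the
differences arising from two inputs. By (H1),
$\E|\delta F_t|^2\le L\,\E(|\delta p_t|^2+|\delta q_t|^2)$ for some $L>0$.
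It\^o's formula for $e^{\lambda t}|\delta\tilde p_t|^2$ gives
\[
\E\int_0^Te^{\lambda t}\big(\lambda|\delta\tilde p_t|^2+|\delta\tilde q_t|^2\big)\dd t
\le\E\int_0^Te^{\lambda t}\Big(2L|\delta\tilde p_t|^2+\frac{|\delta F_t|^2}{2L}\Big)\dd t.
\]
For $\lambda=2L+1$, the map $(p,q)\mapsto(\tilde p,\tilde q)$ is therefore a
contraction in $L^2(e^{\lambda t}\dd t\otimes P)$.
\end{proof}

From now on $(p,q)$ is this solution. Set
\[
\HH(t,z,a)=H(t,z,a,p_t,q_t),\qquad K(t)=\varphi(t)+G^*(t)p_t,
\]
and, for $(v,\xi)\in\mathcal U_1\times\mathcal U_2$,
\[
\Lambda(v,\xi)=\E\int_0^T\big[\HH(t,Z_t,v_t)-\HH(t,Z_t,u_t)\big]\dd t
+\E\int_0^TK(t)\cdot\dd(\xi-\eta)(t).
\]
These integrals converge absolutely, because $\sup_t|K(t)|\in L^2$ and
\[
|\HH(t,z,a)|\le C(1+|p_t|+|q_t|)(1+|z|).
\]

\begin{theorem}\label{T1}
Assume (H1)--(H3), and let $(u,\eta)$ be optimal. Then
\begin{gather}
\HH(t,Z_t,u_t)=\min_{a\in A}\HH(t,Z_t,a),\qquad\dd t\otimes P\text{-a.e.},\label{min}\\
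P\big\{K_i(t)\ge0\text{ for all }t\in[0,T]\text{ and }1\le i\le m\big\}=1,\label{pos}\\
P\Big\{\sum_{i=1}^m\int_0^T\mathbf 1_{\{K_i(t)>0\}}\,\dd\eta_i(t)=0\Big\}=1.\label{slack}
\end{gather}
\end{theorem}

\subsection{Proof of the maximum principle}

We begin with an identity, which does not use optimality.

\begin{lemma}\label{L2}
Assume (H1)--(H3). Let $(v,\xi)\in\mathcal U_1\times\mathcal U_2$ have state
$X+Y$, and put $\Delta_t=(Y_t,\E Y_t)$. Then
\begin{equation}\label{incr}
J(v,\xi)-J(u,\eta)=\Lambda(v,\xi)+\E\int_0^T\rho_t\cdot\Delta_t\,\dd t+\E[r\cdot\Delta_T],
\end{equation}
where
\begin{align*}
\rho_t&=\int_0^1\nabla\HH(t,Z_t+\theta\Delta_t,v_t)\,\dd\theta-\nabla\HH(t,Z_t,u_t),\\
r&=\int_0^1\nabla h(Z_T+\theta\Delta_T)\,\dd\theta-\nabla h(Z_T).
\end{align*}
\end{lemma}

\begin{proof}
For any square-integrable random vector $\gamma=(\gamma_x,\gamma_y)$ we have
$\E[(\gamma_x+\E\gamma_y)\cdot Y_t]=\E[\gamma\cdot\Delta_t]$. Hence It\^o's
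formula for $p_t\cdot Y_t$ gives
\begin{align*}
\E[\nabla h(Z_T)\cdot\Delta_T]
&=\E\int_0^Tp_t\cdot\big[b(t,Z_t+\Delta_t,v_t)-b(t,Z_t,u_t)\big]\dd t\\
&\quad+\E\int_0^Tq_t\cdot\big[\sigma(t,Z_t+\Delta_t)-\sigma(t,Z_t)\big]\dd t\\
&\quad-\E\int_0^T\nabla\HH(t,Z_t,u_t)\cdot\Delta_t\,\dd t
+\E\int_0^TG^*(t)p_t\cdot\dd(\xi-\eta)(t).
\end{align*}
The jumps of $Y$ contribute no bracket, since $p$ is continuous. The stochastic
integrals have mean zero by the Burkholder--Davis--Gundy inequality, \eqref{int}
and $\sup_t|Y_t|\in L^2$.

Since $h(Z_T+\Delta_T)-h(Z_T)=(\nabla h(Z_T)+r)\cdot\Delta_T$, adding the
increments of the running and singular costs yields
\begin{align*}
J(v,\xi)-J(u,\eta)
&=\E\int_0^T\big[\HH(t,Z_t+\Delta_t,v_t)-\HH(t,Z_t,u_t)
-\nabla\HH(t,Z_t,u_t)\cdot\Delta_t\big]\dd t\\
&\quad+\E\int_0^TK(t)\cdot\dd(\xi-\eta)(t)+\E[r\cdot\Delta_T].
\end{align*}
To obtain \eqref{incr}, substitute
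\[
\HH(t,Z_t+\Delta_t,v_t)=\HH(t,Z_t,v_t)+\big(\nabla\HH(t,Z_t,u_t)+\rho_t\big)\cdot\Delta_t.
\qedhere
\]
\end{proof}

The variational inequality follows.

\begin{lemma}\label{L3}
Assume (H1)--(H3), and let $(u,\eta)$ be optimal. Then $\Lambda(v,\xi)\ge0$ for
all $(v,\xi)\in\mathcal U_1\times\mathcal U_2$.
\end{lemma}

\begin{proof}
Starting from $I_0=[0,T)$, halve the interval repeatedly. Each time keep a half
on which the integral of $\E[\HH(t,Z_t,v_t)-\HH(t,Z_t,u_t)]$ is no larger than on
the other. This gives nested intervals $I_j$ of length $2^{-j}T$. Define
admissible controls by
\[
v^j=v\text{ on }I_j,\qquad v^j=u\text{ off }I_j,\qquad
\xi^j=(1-2^{-j})\eta+2^{-j}\xi.
\]
By the choice of the halves,
\begin{equation}\label{half}
\Lambda(v^j,\xi^j)\le2^{-j}\Lambda(v,\xi).
\end{equation}

Let $Y^j,\Delta^j,\rho^j,r^j$ be the objects of Lemma \ref{L2} for
$(v^j,\xi^j)$. Subtracting the state equations gives
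\begin{align*}
Y^j_t&=\int_0^t\big[b(s,Z_s+\Delta^j_s,v^j_s)-b(s,Z_s,v^j_s)\big]\dd s
+\int_0^t\big[\sigma(s,Z_s+\Delta^j_s)-\sigma(s,Z_s)\big]\dd W_s\\
&\quad+\int_{I_j\cap[0,t)}\big[b(s,Z_s,v_s)-b(s,Z_s,u_s)\big]\dd s
+2^{-j}\int_0^tG(s)\,\dd(\xi-\eta)(s).
\end{align*}
The second line is at most $C2^{-j}(1+\sup_s|Z_s|+|\xi(T)|+|\eta(T)|)$ in
modulus. As $b$ and $\sigma$ are Lipschitz in $z$, we get
\[
\E|\Delta^j_t|^2\le2\E|Y^j_t|^2\le C\int_0^t\E|\Delta^j_s|^2\,\dd s+C4^{-j}.
\]
By Gronwall's lemma,
\begin{equation}\label{lip}
\sup_{t\le T}\E|\Delta^j_t|^2\le C4^{-j}.
\end{equation}
Optimality, \eqref{incr}--\eqref{lip} and the Cauchy--Schwarz inequality now give
\[
0\le2^j\big[J(v^j,\xi^j)-J(u,\eta)\big]
\le\Lambda(v,\xi)+C\Big(\E\int_0^T|\rho^j_t|^2\,\dd t+\E|r^j|^2\Big)^{1/2}.
\]

It remains to see that the last term tends to zero. The bounds \eqref{lip} are
summable, so $\Delta^j_t\to0$ a.s.\ for each $t$. For every $t$ with at most one
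exception, $v^j_t=u_t$ for large $j$. By continuity of the gradients in $z$, it
follows that $r^j\to0$ a.s.\ and $\rho^j\to0$ $\dd t\otimes P$-a.e. Since
$|r^j|\le C$ and $|\rho^j_t|\le C(1+|p_t|+|q_t|)$, dominated convergence
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $a\in A$ and put $D_t=\HH(t,Z_t,a)-\HH(t,Z_t,u_t)$. Take the admissible
control
\[
v_t=\begin{cases}a,&D_t<0,\\u_t,&D_t\ge0,\end{cases}
\qquad
\xi_i(t)=\int_0^t\mathbf 1_{\{K_i(s)<0\}}\big(\dd s+\dd\eta_i(s)\big).
\]
With $c^\pm=\max(\pm c,0)$, Lemma \ref{L3} reads
\[
0\le-\E\int_0^TD_t^-\,\dd t-\sum_{i=1}^m\E\int_0^TK_i^-(t)\,\dd t
-\sum_{i=1}^m\E\int_0^TK_i^+(t)\,\dd\eta_i(t).
\]
So all three terms vanish. The first gives \eqref{min}, on letting $a$ run
through a countable dense set and using the continuity of $\HH$ in $a$. The
second gives \eqref{pos}, because $K$ is continuous in $t$. The third gives
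\eqref{slack}.
\end{proof}

\section{Relaxed-Singular Controls}

\subsection{The relaxed model}

Let $U\subset\R^k$ be nonempty and compact. The space $\mathcal P(U)$ of
probability measures on $U$ is compact and metrizable in the weak topology. Let
$\mathcal R_1$ be the set of progressively measurable $\mathcal P(U)$-valued
processes. For $\nu\in\mathcal P(U)$ put
\[
\bar b(t,z,\nu)=\int_Ub(t,z,a)\,\nu(\dd a),\qquad
\bar f(t,z,\nu)=\int_Uf(t,z,a)\,\nu(\dd a).
\]
The state and the cost of $(\mu,\eta)\in\mathcal R_1\times\mathcal U_2$ are given
by \eqref{state} and \eqref{cost}, with $\bar b,\bar f,\mu$ in place of $b,f,u$.

\subsection{Necessary conditions for relaxed optimality}

The next theorem contains Theorems 3 and 4 and Corollary 1 of \cite{Z}, with the
two misprints of Remark \ref{R1} corrected.

\begin{theorem}[\textbf{Relaxed maximum principle}]\label{T2}
Assume (H1)--(H3) with $A=U$. Let $(\mu,\eta)$ minimize the cost over
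$\mathcal R_1\times\mathcal U_2$, let $X$ be its state, and put
$Z_t=(X_t,\E X_t)$. Then the equation
\begin{equation}\label{radj}
\left\{
\begin{aligned}
\dd p_t&=-\Big\{\int_U\nabla_xH(t,Z_t,a,p_t,q_t)\,\mu_t(\dd a)\\
&\qquad+\E\int_U\nabla_yH(t,Z_t,a,p_t,q_t)\,\mu_t(\dd a)\Big\}\dd t+q_t\,\dd W_t,\\
p_T&=\nabla_xh(Z_T)+\E\nabla_yh(Z_T)
\end{aligned}\right.
\end{equation}
has a unique adapted solution satisfying \eqref{int}. Define $\HH$ and $K$ from
this solution as in Section 3.

\emph{(a) Pointwise form.} Conditions \eqref{pos} and \eqref{slack} hold, and
$\dd t\otimes P$-a.e.
\begin{equation}\label{rmin}
\int_U\HH(t,Z_t,a)\,\mu_t(\dd a)
=\min_{\nu\in\mathcal P(U)}\int_U\HH(t,Z_t,a)\,\nu(\dd a)
=\min_{a\in U}\HH(t,Z_t,a).
\end{equation}

\emph{(b) Integral form.} For almost every $t$ and every $U$-valued control $v$,
\begin{equation}\label{rint}
\E\Big[\HH(t,Z_t,v_t)-\int_U\HH(t,Z_t,a)\,\mu_t(\dd a)\Big]\ge0,
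\end{equation}
and for every $\xi\in\mathcal U_2$,
\begin{equation}\label{rsing}
\E\int_0^T\big(\varphi(t)+G^*(t)p_t\big)\cdot\dd(\xi-\eta)(t)\ge0.
\end{equation}
\end{theorem}

\begin{proof}
The functions $\bar b$ and $\bar f$ satisfy (H1) and (H2) with
$A=\mathcal P(U)$. Indeed, differentiation under the integral and dominated
convergence show that they are $C^1$ in $z$, with the same bounds as $b$ and $f$.
They are continuous in $\nu$ by the definition of the weak topology. They are
also Borel in $(t,z)$, hence jointly Borel.

So Section 3 applies with $A=\mathcal P(U)$. The Hamiltonian becomes
$\int_UH\,\dd\nu$, and \eqref{adj} becomes \eqref{radj}. Lemma \ref{L1} and
Theorem \ref{T1} give the solution $(p,q)$, conditions \eqref{pos} and
\eqref{slack}, and the first equality in \eqref{rmin}. The second equality holds
because an average is never below the minimum and $\mathcal P(U)$ contains the
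Dirac masses. Taking expectations in \eqref{rmin} gives \eqref{rint}. Finally,
\eqref{rsing} is the inequality $\Lambda(\mu,\xi)\ge0$ of Lemma \ref{L3}.
\end{proof}

\begin{remark}\label{R1}
Formula (4.3.3) of \cite{Z} is printed with $\eta-\xi$. It must have $\xi-\eta$,
as in (3.1.11) there. Formula (4.3.13) is printed with a non-strict inequality in
the indicator, and must be read as \eqref{slack}. To see that both corrections
are forced, take $m=1$ and let $b,\sigma,f,h,G$ vanish, so that $K=\varphi$. If
$\varphi=1$, then $\eta=0$ is optimal, and $\xi(t)=t$ violates the printed sign.
If $\varphi=0$, then every $\eta$ is optimal, although $K\ge0$ everywhere.
\end{remark}

\begin{remark}
With $A=U$, Theorem \ref{T1} is the principle for strict controls
\cite[Theorem 1]{Z}, with the $f$-terms in the adjoint equation signed as in
(4.3.1) of that paper. No comparison of the strict and relaxed values is needed.
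The auxiliary result on nearly optimal controls \cite[Theorem 2]{Z} is neither
used nor reproved here. That $\sigma$ is uncontrolled matters in \eqref{lip},
since a spike in $\sigma$ would in general move the state by order $2^{-j/2}$.
\end{remark}

\begin{remark}
Equation \eqref{radj} relies on the Brownian filtration, which is also the one
fixed in \cite[Section 2]{Z}. Suppose instead that the controls are adapted to a
larger filtration, satisfying the usual conditions, in which $W$ is still a
Brownian motion. Then one adds $\dd M_t$ to the adjoint equation, where $M$ is a
square-integrable martingale null at $0$ and strongly orthogonal to $W$. In Lemma
\ref{L1} the Kunita--Watanabe decomposition replaces martingale representation,
and the extra bracket term is nonnegative and can be dropped. Lemma \ref{L2} is
unchanged: $M$ has zero bracket with integrals against $W$, and for c\`adl\`ag
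$p$ the jump bracket is included in $\int G^*p\cdot\dd(\xi-\eta)$. The rest of
the proof stands as written, except that $K$ is only right-continuous, so
\eqref{pos} is obtained for $t<T$.
\end{remark}

\end{document}
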